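\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Par}{\mathcal{P}_\lambda}
\newcommand{\lb}{\underline{b}}
\newcommand{\dini}{\partial^{+}}

\begin{document}

\title{Tight Bounds on Proposer Heterogeneity\\ Under Proposer-Builder Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under proposer-builder separation, $k$ builders bid in a first-price auction, and the proposer takes the better of the top bid and a block of its own. Bahrani, Garimidi, and Roughgarden showed that proposers' expected rewards then differ by a factor of at most $1+O(1/\log k)$. They assume that all values are independent, and that the builders share a monotone hazard rate (MHR) distribution that stochastically dominates every proposer's. Keeping independence, we strengthen this theorem in three ways:
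\begin{enumerate}
\item We find the exact worst-case factor for every $k\ge2$. It is $1+(C+o(1))/(k\ln k)$ for an explicit constant $C\approx1.78$. We also find it for the heavier-tailed $\lambda$-regular distributions, where it is $1+\Theta(1/k)$ for each fixed $\lambda\in(0,1)$.

\item We show that the builders need not be identical or regular. If $k+O(\sqrt k)$ of them dominate a $\lambda$-regular distribution that dominates every proposer's, then the factor for $k$ identical builders is valid in every Bayes-Nash equilibrium of the first-price auction.

\item With identical MHR builders, we show that a proposer who also designs the auction, and to whom the builders respond, earns at most $1+(e+o(1))/(k\ln k)$ times the revenue of the plain auction. This too is tight.
\end{enumerate}
The second result rests on a stochastic comparison between the winning bids of asymmetric and symmetric first-price auctions.
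\end{abstract}

\section{Introduction}\label{s:intro}

\paragraph{Unequal rewards and concentrated stake.}
A validator that earns more per block than its rivals has a stronger reason to stake. Bahrani, Garimidi, and Roughgarden~\cite{BGR} made this precise. In their staking game, a validator that earns $\rho$ times as much as everyone else holds more than a $1-1/\rho$ fraction of the stake at equilibrium, however many rivals it has. Keeping $\rho$ close to $1$ is therefore necessary for decentralization.

\paragraph{Equalizing rewards through an auction.}
Proposer-builder separation (PBS) lets every validator, when it is the proposer, sell its slot to specialized builders. This does not equalize rewards completely, because a skilled proposer can assemble a block privately and use it when the bids are low. The main theorem of~\cite{BGR} on PBS (Theorem~5.1 there) bounds the remaining advantage. With $k$ builders whose values are i.i.d.\ with a monotone hazard rate (MHR), and proposers no more skilled than the builders, it gives $\rho\le1+O(1/\log k)$.

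This guarantee is weak for the small builder markets seen in practice. With five builders, its proof still allows one proposer to earn twice as much as another. Its hypotheses are also demanding, since builders are measurably unequal~\cite{YNZ} and the MHR condition excludes every heavy tail.

\paragraph{Goal of this paper.}
We ask how much PBS really equalizes, and which hypotheses it needs.
\begin{enumerate}
\item What is the largest possible ratio between two proposers' rewards, and how does it depend on the tail of the value distribution?
\item Does the guarantee survive when builders differ from one another?
\item Does it survive when a proposer can change the auction and builders can react?
\end{enumerate}

\subsection{Overview of Results}

All values are private and independent throughout. We write $H_k=\sum_{j\le k}1/j$.
\begin{enumerate}
\item Section~\ref{s:exact} answers the first question in the model of~\cite{BGR}. Theorem~\ref{t:exact} shows that the exponential distribution is the worst MHR distribution for every $k\ge2$. The resulting ratio is at most
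\[
1+\frac{2}{(k+1)(H_k-1)},
\]
and it equals $1+(C+o(1))/(k\ln k)$ with $C\approx1.78$. The advantage is thus smaller than the earlier bound by a factor of order $k$. The theorem also gives the exact ratio for $\lambda$-regular distributions with $0<\lambda<1$, whose tails can be as heavy as $x^{-1/\lambda}$.

\item Section~\ref{s:het} allows arbitrary builder distributions. Theorem~\ref{t:het} shows that the bound for $k$ identical builders holds in every equilibrium, provided that at least $k-1+2\lceil\sqrt{k-1}\rceil$ builders dominate a $\lambda$-regular distribution that dominates the proposers'. In the MHR case, differences among builders do not even affect the constant $C$.

\item In these two results, as in~\cite{BGR}, builders ignore the proposer's private block when they bid. Section~\ref{s:design} removes this restriction for identical builders and lets the proposer run any mechanism. Theorem~\ref{t:design} gives the exact worst-case ratio of its reward to the plain auction's revenue. In the MHR case, $C$ is replaced by $e$.
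\end{enumerate}

Here is one consequence for identical MHR builders. In the staking game of~\cite{BGR} with at least nine proposers, four builders are necessary and sufficient to guarantee that every proposer holds less than a third of the stake (Corollary~\ref{c:stake}). The earlier bound needs at least seventeen.

\subsection{Related Work}

\paragraph{Proposer-builder separation.}
The model and the question come from~\cite{BGR}, and we know of no later improvement to their bound. Their other two theorems, on the staking game and on reinvestment, take reward ratios as input; our results bound that input. Ma, Tang, and Yao~\cite{MTY} study order flow auctions and the evolution of stake under PBS, assuming that validators are equally skilled. Wang et al.~\cite{WFLX} examine inequality among builders and among proposers under enshrined PBS, partly by simulation. Yang, Nayak, and Zhang~\cite{YNZ} measure the disparities between builders, and Pai and Resnick~\cite{PR} study their effect when slots are sold in advance.

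\paragraph{Tail conditions in auction theory.}
We use the $\lambda$-regularity of Schweizer and Szech~\cite{SS}, which is the $(1-\lambda)$-strong regularity of Cole and Roughgarden~\cite{CR}. The description of these distributions as concave images of a generalized Pareto distribution appears in~\cite{SS}. Reducing a worst-case question to truncated Pareto distributions is also an established technique; see Babaioff, Feng, and Luo~\cite{BFL} for a recent example. What we add is a proof that truncation never increases the proposer's relative advantage (Lemma~\ref{l:trunc}). Revenue equivalence does not settle this, because the advantage depends on the whole distribution of the winning bid. Section~\ref{s:design} relies on Myerson's payment bound~\cite{Myerson}.

\paragraph{Asymmetric first-price auctions.}
Lebrun~\cite{Lebrun} and Maskin and Riley~\cite{MR00} compare equilibrium bid distributions for two bidders, or two groups of bidders, under orders stronger than first-order stochastic dominance. Our Theorem~\ref{t:compare} assumes only first-order dominance and allows any number of distinct distributions. It pays for this with extra bidders, in the spirit of Bulow and Klemperer~\cite{BK}. Its proof starts from standard facts about ties, atoms, and monotonicity (see~\cite{MR03}), which we reprove in the generality that we need. Lemma~\ref{l:dip} is a counterpart, for arbitrary distributions, of a monotonicity property that Shen, Wang, and Zuo~\cite{SWZ} use for discrete values.

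\section{The Basic Model}\label{s:model}

There is a finite set $Y$ of builders and a finite set $I$ of proposers. Builder $y$ has a block of value $v_y\ge0$. Proposer $i$, if selected, has a private block of value $r_i\ge0$, drawn from a distribution $D_i$. All these values are independent.

The builders play a Bayes-Nash equilibrium of the first-price auction without reserve, and $b^*$ denotes the highest bid. The selected proposer takes the better of its two options, so its expected reward is
\[
U_i=\E[\max\{b^*,r_i\}]=\E[b^*]+\E[(r_i-b^*)^+].
\]
In particular, $U_j\ge\E[b^*]$ for every $j$. Equality holds for a \emph{passive} proposer, meaning one with $r_j=0$.

Fix a benchmark distribution $D$ with distribution function $F$. Throughout, ``dominates'' refers to first-order stochastic dominance, and \emph{we assume that $D$ dominates every $D_i$}.

In the \emph{symmetric model}, there are $k\ge2$ builders with values drawn from $D$, and they play the symmetric equilibrium. A builder with value $v$ then bids the expected highest rival value, conditioned on that value being below $v$~\cite[Chapter~2]{Krishna}. If $v_{(1)}$ and $v_{(2)}$ are the two highest values, this means that
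\begin{equation}\label{eq:bid}
b^*=\E[v_{(2)}\mid v_{(1)}].
\end{equation}

\begin{definition}[$\lambda$-Regularity~\cite{SS}]
Let $\lambda\in[0,1)$. A distribution on an interval of $[0,\infty)$, with density $f$ and distribution function $F$, is \emph{$\lambda$-regular} if $f/(1-F)^{1+\lambda}$ is nondecreasing in the interior of that interval.
\end{definition}

The case $\lambda=0$ is the MHR condition, so the setting of~\cite{BGR} is the symmetric model with $\lambda=0$. The basic example is the generalized Pareto distribution $\Par$ on $[0,\infty)$, with survival function
\[
S(x)=(1+\lambda x)^{-1/\lambda}
\]
and density $S^{1+\lambda}$. Formulas at $\lambda=0$ are read as limits, so $\mathcal P_0$ is the exponential distribution.

We reserve three letters. The variables $M$ and $Z$ are the largest and second-largest of $k$ independent draws from $\Par$, and $X$ is one further independent draw.

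\paragraph{Discussion.}
Block values move together with market conditions. Our upper bounds allow for this if the conditions are publicly observed and the hypotheses hold conditionally on them, since each bound can be applied conditionally and then averaged. We do not treat other forms of correlation, or collusion among builders.

\section{The Exact Effect of Builder Competition}\label{s:exact}

\subsection{The Worst-Case Reward Ratio}

Define
\[
\rho(k,\lambda)=1+\frac{\E\big[(X-\E[Z\mid M])^+\big]}{\E[Z]}
\qquad\text{and}\qquad
\delta(k,\lambda)=\frac{\lambda+1/(H_k-1)}{(1-\lambda)(k+1-\lambda)}.
\]

\begin{theorem}[Characterization of Proposer Heterogeneity]\label{t:exact}
Fix $k\ge2$ and $\lambda\in[0,1)$, and consider the symmetric model.
\begin{itemize}
\item[(a)] If $D$ is $\lambda$-regular and dominates every $D_i$, then $U_i\le\rho(k,\lambda)\,U_j$ for all $i,j\in I$.
\item[(b)] Equality holds if $D=D_i=\Par$ and $j$ is passive.
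\item[(c)] We have $\frac12\delta(k,\lambda)\le\rho(k,\lambda)-1\le2\delta(k,\lambda)$. In the MHR case,
\begin{equation}\label{eq:mhr}
\frac{e^{1-H_k}}{H_k-1}\le\rho(k,0)-1\le\frac{2}{(k+1)(H_k-1)},
\end{equation}
and $\rho(k,0)=1+(C+o(1))/(k\ln k)$ as $k\to\infty$, where
\[
C=\int_0^\infty\exp\Big(-t+\int_0^\infty e^{-s}\ln(t+s)\,ds\Big)\,dt.
\]
\end{itemize}
\end{theorem}

Numerically, $C\approx1.78$. The proof in~\cite{BGR} yields the factor $\frac{k}{k-1}\cdot\frac{H_{k+1}}{H_{k+1}-1}$, which compares with~\eqref{eq:mhr} as follows.
\begin{center}
\begin{tabular}{l|cccc}
$k$ & $3$ & $5$ & $10$ & $100$\\ \hline
Upper bound of~\cite{BGR} & $2.88$ & $2.11$ & $1.661$ & $1.2508$\\
Upper bound on $\rho(k,0)$ & $1.60$ & $1.26$ & $1.095$ & $1.0048$\\
Lower bound on $\rho(k,0)$ & $1.52$ & $1.21$ & $1.075$ & $1.0036$
\end{tabular}
\end{center}
The earlier argument replaces the highest bid by the highest value, and so credits the proposer with the profit of all $k$ builders. In the worst case, private building is in fact worth only a small multiple of one builder's profit.

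The proof reduces every $\lambda$-regular distribution to truncations of $\Par$. For $a\in(0,\infty]$, let
\[
B_a=\E[\min\{Z,a\}\mid M],\qquad R(a)=\E[B_a],\qquad
\Gamma(a)=\E\big[(\min\{X,a\}-B_a)^+\big].
\]
These play the roles of the winning bid, the revenue, and the gain from private building when values are capped at $a$. Note that $\rho(k,\lambda)-1=\Gamma(\infty)/R(\infty)$. We need two lemmas, the first of which is standard.

\begin{lemma}[Decomposition Lemma]\label{l:decomp}
If $D$ is $\lambda$-regular, then there is a strictly increasing concave function $\psi\ge0$ with $1-F(\psi(x))=S(x)$ for all $x\ge0$, so that $\psi(X)\sim D$. Moreover, for some measure $\nu$ on $(0,\infty]$,
\begin{equation}\label{eq:decomp}
\psi(x)=\psi(0)+\int\min\{x,a\}\,\nu(da)\qquad\text{and}\qquad\psi'(x)=\nu((x,\infty]),
\end{equation}
where $\psi'$ is the right derivative.
\end{lemma}

\begin{proof}
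The function $S^{-1}(1-F(v))$ has derivative $f/(1-F)^{1+\lambda}$. It is therefore convex on the support of $D$, where it increases strictly from $0$ to $\infty$. Let $\psi$ be its inverse. Since $\psi'$ is nonnegative, nonincreasing, and right-continuous, the second identity in~\eqref{eq:decomp} defines a measure. Integrating that identity gives the first.
\end{proof}

\begin{lemma}[Truncation Lemma]\label{l:trunc}
For every $k\ge2$ and $\lambda\in[0,1)$, the ratio $\Gamma(a)/R(a)$ is nondecreasing on $(0,\infty]$.
\end{lemma}

Appendix~\ref{a:trunc} proves Lemma~\ref{l:trunc}.

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Part~(b) follows from~\eqref{eq:bid} and the definition of $\rho$.

For part~(a), write the builders' values as images under $\psi$ of draws from $\Par$. By~\eqref{eq:bid} and~\eqref{eq:decomp},
\[
b^*=\E[\psi(Z)\mid M]=\psi(0)+\int B_a\,\nu(da).
\]
We use in turn that $D$ dominates $D_i$, that the positive part is subadditive, and Lemma~\ref{l:trunc}:
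\begin{equation}\label{eq:gain}
\E[(r_i-b^*)^+]\le\E[(\psi(X)-b^*)^+]\le\int\Gamma\,d\nu\le(\rho-1)\int R\,d\nu\le(\rho-1)\,\E[b^*].
\end{equation}
Hence $U_i\le\rho\,\E[b^*]\le\rho\,U_j$.

For part~(c), put $A=\prod_{j=2}^k j/(j-\lambda)$. The substitution $s=1-S(t)$ turns the next two integrals into beta integrals:
\begin{equation}\label{eq:beta}
L:=\int_0^\infty S(1-S)^k\,dt=\frac{A}{(1-\lambda)(k+1-\lambda)},
\qquad
\int_0^\infty kS^2(1-S)^{k-1}\,dt=(1-\lambda)L.
\end{equation}
The first is $\E[(X-M)^+]$, and their sum is $\E[(X-Z)^+]$. The inequality $B_\infty\le M$ and Jensen's inequality therefore give
\[
L\le\Gamma(\infty)\le(2-\lambda)L.
\]
Write $\eta=H_k-1$. If $\lambda=0$, then $\E[Z]=\eta$ and $L/\E[Z]=\delta$. If $\lambda>0$, then $\E[Z]=(A-1)/\lambda$, because $S(Z)$ has the $\mathrm{Beta}(2,k-1)$ distribution. Also,
\[
\max\{0,1-\lambda\eta\}\le\frac1A\le\frac1{1+\lambda\eta},
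\qquad\text{so}\qquad
\max\Big\{\lambda,\frac1\eta\Big\}\le\frac{\lambda A}{A-1}\le\lambda+\frac1\eta.
\]
In both cases,
\begin{equation}\label{eq:L}
\delta/2\le L/\E[Z]\le\delta.
\end{equation}
This proves the first claim of~(c) and the upper bound in~\eqref{eq:mhr}.

Now let $\lambda=0$. Then $\Gamma(\infty)=\E[e^{-B_\infty}]\ge e^{-\E[Z]}$, which gives the lower bound in~\eqref{eq:mhr}. For the limit, let $T=ke^{-M}$. Its density on $(0,k)$ is $(1-t/k)^{k-1}$, which is at most $e^{-t/2}$ and tends to $e^{-t}$. Given $T=t$, the variable $ke^{-Z}$ is distributed as $t+W$, where $W$ is the minimum of $k-1$ uniform draws from $[0,k-t]$. Thus, given $T=t$,
\[
ke^{-B_\infty}=\exp\big(\E[\ln(t+W)]\big).
\]
The variable $W$ has mean at most $1$ and converges in distribution to a unit exponential. The right-hand side is therefore at most $t+1$, and by uniform integrability it tends to $\exp\int_0^\infty e^{-s}\ln(t+s)\,ds$. Dominated convergence gives $k\,\Gamma(\infty)\to C$. Finally, $\eta\sim\ln k$.
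\end{proof}

\subsection{Consequences for the Largest Market Share}

In the staking game of~\cite{BGR}, each of $n\ge2$ proposers chooses a stake $\pi_i\ge0$ and receives $U_i\pi_i/\sum_j\pi_j-c\pi_i$, where $c>0$ is the cost of staking. Suppose that every $U_j$ is at least $\gamma$ times the largest. Theorem~3.3 of~\cite{BGR} and its proof show that no equilibrium share exceeds $1-\gamma(n-1)/(n-1+\gamma)$, with equality when $n-1$ proposers earn exactly $\gamma$ times as much as the remaining one.

\begin{corollary}[Maximum Market Share Under PBS]\label{c:stake}
In the symmetric model with $n$ proposers, the largest equilibrium share of stake, over all $\lambda$-regular $D$ and all $D_i$ dominated by $D$, is exactly
\[
1-\frac{n-1}{(n-1)\rho(k,\lambda)+1}\ \le\ \frac1n+2\delta(k,\lambda).
\]
For $\lambda=0$ and $n\ge9$, this share is below $1/3$ if and only if $k\ge4$.
\end{corollary}

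\begin{proof}
Take $\gamma=1/\rho$ and apply Theorem~\ref{t:exact}. The displayed share lies between $1-1/\rho$ and $1/n+\rho-1$, increases with $\rho$, and decreases with $n$. For $k\le3$, \eqref{eq:mhr} gives $\rho(k,0)>3/2$, so the share exceeds $1/3$. For $k\ge4$ it gives $\rho(k,0)\le89/65$, so for $n\ge9$ the share is at most $257/777<1/3$.
\end{proof}

\section{Heterogeneous Builders}\label{s:het}

\subsection{A Guarantee for Every Equilibrium}

Now let each builder have its own value distribution on $[0,\infty)$. These distributions may have atoms, gaps, and arbitrarily heavy tails. Bids are nonnegative reals, strategies may be mixed, and ties are broken by any rule, possibly random, that depends only on the bids. The next theorem applies to every equilibrium that exists, including those in dominated strategies.

\begin{theorem}[Competition Among Unequal Builders]\label{t:het}
Fix $k\ge2$ and $\lambda\in[0,1)$. Let $D$ be $\lambda$-regular and dominate every $D_i$. Suppose that all values are independent and that at least $k-1+2\lceil\sqrt{k-1}\rceil$ builders have value distributions that dominate $D$. Then, in every Bayes-Nash equilibrium of the first-price auction,
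\[
U_i\le\rho(k,\lambda)\,U_j\qquad\text{for all }i,j\in I.
\]
\end{theorem}

If $K$ builders dominate $D$, we can take $k=K-O(\sqrt K)$. For MHR $D$, the ratio is then at most
\[
1+\frac{C+o(1)}{K\ln K}.
\]
This is optimal, including the constant, because $K$ identical builders are a special case. For a numerical example, any eight builders that dominate an MHR benchmark hold the ratio below $1.26$, whoever else takes part.

\subsection{Comparing Winning Bids}

In a second-price auction, making bidders stronger can only raise the price. In a first-price auction it changes everyone's strategy, and the new equilibrium rarely has a closed form. The following result, which needs no regularity, shows that $O(\sqrt k)$ extra bidders make up for any resulting loss, at every quantile of the winning bid.

\begin{theorem}[Comparison of Winning Bids]\label{t:compare}
Let $k\ge2$, and let $D$ be an atomless distribution with finite mean whose support is an interval of $[0,\infty)$. Consider a first-price auction with independent private values in which at least $k-1+2\lceil\sqrt{k-1}\rceil$ bidders have distributions that dominate $D$. In every Bayes-Nash equilibrium, the winning bid dominates the winning bid of the symmetric equilibrium with $k$ bidders drawn from $D$.
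\end{theorem}

The proof is in Appendix~\ref{a:compare}. The idea is that if the winning bid is often below $t$, then many builders must sometimes bid below $t$ while holding a high value. None of them wants to bid more, so the distribution function of the winning bid cannot be rising quickly at $t$. Integrating this constraint gives the theorem.

\begin{proof}[Proof of Theorem~\ref{t:het}]
Let $\hat b$ be the winning bid in the symmetric model with $k$ builders. By Lemma~\ref{l:decomp} and $\E[X]<\infty$, the distribution $D$ meets the conditions of Theorem~\ref{t:compare}, so $b^*$ dominates $\hat b$. Applying~\eqref{eq:gain} to $\hat b$,
\[
\E[(r_i-b^*)^+]\le\E[(r_i-\hat b)^+]\le(\rho-1)\,\E[\hat b]\le(\rho-1)\,\E[b^*].
\]
Hence $U_i\le\rho\,\E[b^*]\le\rho\,U_j$.
\end{proof}

\section{Proposers Who Design the Auction}\label{s:design}

\subsection{Strategic Proposers and Responsive Builders}

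A sophisticated proposer can do more than keep a block in reserve. It can set a minimum bid that depends on that block's value, and builders who know that they face such a proposer may bid differently.

To cover these possibilities, we return to $k$ builders with values drawn from $D$. Proposer $i$ commits to an arbitrary mechanism, whose rules may depend on $r_i$ either publicly or secretly. The builders play a Bayes-Nash equilibrium of it, and each can opt out for a payoff of zero. The proposer receives the payments, plus $r_i$ if it uses its own block. Let $U_i^*$ be its expected reward. We compare $U_i^*$ with $\E[v_{(2)}]$, which every proposer can secure by committing to the plain auction.

\subsection{Quantifying the Additional Advantage}

Let $J(x)=(1-\lambda)x-1$, the virtual value function of $\Par$, and define
\[
\rho^*(k,\lambda)=1+\frac{\E[(X-J(M))^+]}{\E[Z]}.
\]

\begin{theorem}[Proposer Advantage Under Any Mechanism]\label{t:design}
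Fix $k\ge2$ and $\lambda\in[0,1)$. Let the builders' values be i.i.d.\ from a $\lambda$-regular $D$ that dominates $D_i$.
\begin{itemize}
\item[(a)] For every mechanism and equilibrium, $U_i^*\le\rho^*(k,\lambda)\,\E[v_{(2)}]$.
\item[(b)] If $D=D_i=\Par$, then the second-price auction with reserve $J^{-1}(r_i)$ and truthful bids attains equality.
\item[(c)] We have $\frac12\delta(k,\lambda)\le\rho^*(k,\lambda)-1\le e\,\delta(k,\lambda)$ and $\rho^*(k,0)=1+(e+o(1))/(k\ln k)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\varphi(v)=v-(1-F(v))/f(v)$. Myerson~\cite{Myerson} shows that expected equilibrium payments are at most the expected virtual value $\varphi$ of the chosen builder, counted as zero if none is chosen. Equality holds in a truthful second-price auction with any reserve. In particular, $\E[\varphi(v_{(1)})]=\E[v_{(2)}]$. The auction in~(b) earns $\E[\max\{X,J(M)\}]$, which proves~(b).

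For part~(a), differentiate $1-F(\psi(x))=S(x)$ and use~\eqref{eq:decomp}. For almost every $x$,
\[
\varphi(\psi(x))=\psi(x)-(1+\lambda x)\psi'(x)=\psi(0)+\int J_a(x)\,\nu(da),
\]
where $J_a(x)=J(x)$ for $x<a$ and $J_a(x)=a$ otherwise. Each $J_a$ is nondecreasing, so the highest value has the highest virtual value. Arguing as in~\eqref{eq:gain},
\[
U_i^*\le\E[\max\{r_i,\varphi(v_{(1)})\}]\le\E[v_{(2)}]+\int\Gamma^*\,d\nu,
\]
where $\Gamma^*(a)=\E[(\min\{X,a\}-J_a(M))^+]$. Since $\int R\,d\nu\le\E[v_{(2)}]$, it suffices to show that $\Gamma^*/R$ is nondecreasing.

Extend $S$ by $1$ on the negative reals. Then $\Gamma^*(a)=\E\big[\mathbf 1_{\{M<a\}}\int_{J(M)}^aS(t)\,dt\big]$. Write $u=1-S(a)$. The density of $M$ at $a$ is $ku^{k-1}(1-u)/(1+\lambda a)$. Differentiating, and substituting $t=a-(1+\lambda a)s$ in the boundary term, gives
\begin{equation}\label{eq:star}
(\Gamma^*)'(a)=(1-u)u^k+k(1-u)^2u^{k-1}\chi(a),
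\qquad
\chi(a)=\int_0^1\min\Big\{\frac1{1-u},(1-\lambda s)^{-1/\lambda}\Big\}\,ds.
\end{equation}
Also, $R'(a)=\Pr[Z>a]=(1-u)^2\sum_{j=1}^{k-1}ju^{j-1}$. Hence
\[
\frac{(\Gamma^*)'(a)}{R'(a)}=\Big(\frac u{1-u}+k\chi(a)\Big)\cdot\frac{u^{k-1}}{\sum_{j=1}^{k-1}ju^{j-1}},
\]
and both factors are nondecreasing in $a$. As $\Gamma^*$ and $R$ vanish at $0$, their ratio is nondecreasing as well. Monotone convergence extends this to $a=\infty$.

For part~(c), the inequality $J(M)\le M$ gives $\Gamma^*(\infty)\ge L$. In the other direction, $\chi(a)\le((1-\lambda)^{1-1/\lambda}-1)/(1-\lambda)$. Integrating~\eqref{eq:star} with the help of~\eqref{eq:beta} gives
\[
\Gamma^*(\infty)\le(1-\lambda)^{1-1/\lambda}L\le eL.
\]
The first claim now follows from~\eqref{eq:L}. For $\lambda=0$ we have $L=1/(k+1)$ and
\[
\Gamma^*(\infty)\ge\E\big[e^{1-M}\mathbf 1_{\{M\ge1\}}\big]\ge\frac e{k+1}-e\,(1-1/e)^k,
\]
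which proves the second.
\end{proof}

We leave open the combination of Sections~\ref{s:het} and~\ref{s:design}, in which unequal builders respond to the proposer. We also do not know whether a constant number of extra bidders suffices in Theorem~\ref{t:compare}.

\appendix

\section{Proof of Lemma~\ref{l:trunc}}\label{a:trunc}

By dominated convergence, $\Gamma$ and $R$ are continuous at $\infty$. It therefore suffices to prove that $\Gamma'(a)/R'(a)\ge\Gamma(a)/R(a)$ for finite $a>0$. Put
\[
u=1-S(a),\qquad N(u)=\sum_{j=1}^{k-1}u^j,\qquad\theta=k(1-u)+u^k.
\]
We will show that
\begin{equation}\label{eq:sandwich}
\frac{\Gamma'(a)}{R'(a)}\ \ge\ \frac{\theta u^{k-1}}{(1-u)N'(u)}\ \ge\ \frac{\Gamma(a)}{R(a)}.
\end{equation}
Both steps use the identities
\begin{equation}\label{eq:Z}
\Pr[Z\le a]=u^k+ku^{k-1}(1-u),\qquad R'(a)=\Pr[Z>a]=(1-u)^2N'(u).
\end{equation}

\paragraph{Bounding the derivative from below.}
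Let $q=\Pr[Z\le a\mid M]$. If $M\le a$ then $q=1$. Otherwise $q=(u/(1-S(M)))^{k-1}\ge u^{k-1}$.

We have $\Gamma(a)=\E\big[\int_{B_a}^aS(t)\,dt\big]$ and $\partial B_a/\partial a=1-q$. The inner integral has a bounded continuous derivative in $a$, so
\[
\Gamma'(a)=(1-u)-\E[(1-q)S(B_a)].
\]
Conditioned on $M$ and on $Z\le a<M$, the variable $1-S(Z)$ is the maximum of $k-1$ uniform draws from $[0,u]$. Thus $S(Z)$ has conditional mean $1-u+u/k$. Since $S$ is convex, Jensen's inequality gives, when $M>a$,
\[
S(B_a)\le\E[S(\min\{Z,a\})\mid M]=1-u+\frac{qu}k.
\]
Therefore $\Gamma'(a)\ge(1-u)\E[q]-\frac uk\E[q(1-q)]$. Here $\E[q]=\Pr[Z\le a]$, and
\[
\E[q(1-q)]\le(1-u^{k-1})\Pr[Z\le a<M]=(1-u^{k-1})\,ku^{k-1}(1-u).
\]
Combining these,
\[
\Gamma'(a)\ge(1-u)\big(u^k+ku^{k-1}(1-u)-u^k(1-u^{k-1})\big)=(1-u)u^{k-1}\theta.
\]
Dividing by $R'(a)$ proves the first inequality in~\eqref{eq:sandwich}.

\paragraph{Bounding the ratio from above.}
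By Jensen's inequality,
\[
\Gamma(a)\le\E[(\min\{X,a\}-\min\{Z,a\})^+]=\int_0^aS(t)\Pr[Z\le t]\,dt.
\]
Substitute $s=1-S(t)$, so that $dt=(1-s)^{-1-\lambda}ds$. By~\eqref{eq:Z},
\[
\frac{\Gamma(a)}{R(a)}\le\frac{\int_0^ug(s)(1-s)^{1-\lambda}N'(s)\,ds}{\int_0^u(1-s)^{1-\lambda}N'(s)\,ds},
\qquad\text{where}\quad g(s)=\Big(k+\frac s{1-s}\Big)\frac{s^{k-1}}{N'(s)}.
\]
The function $g$ is increasing, because $N'$ has degree $k-2$ and nonnegative coefficients. The function $(1-s)^{1-\lambda}$ is decreasing. By Chebyshev's integral inequality for the measure $N'(s)\,ds$, deleting this factor from both integrals can only increase the ratio. Hence
\[
\frac{\Gamma(a)}{R(a)}\le\frac1{N(u)}\int_0^u\Big(k+\frac1{1-u}\Big)s^{k-1}\,ds
=\frac{u^k\,\big(k(1-u)+1\big)}{k(1-u)N(u)}.
\]
Bernoulli's inequality gives $\theta\ge1$, so $k(1-u)+1\le2\theta$. Chebyshev's sum inequality gives $uN'(u)=\sum_{j=1}^{k-1}ju^j\le\frac k2N(u)$. Substituting these two bounds proves the second inequality in~\eqref{eq:sandwich}. \qed

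\section{Proof of Theorem~\ref{t:compare}}\label{a:compare}

\subsection{Basic Properties of Equilibria}

Fix an equilibrium. Let $b_y$ be the bid of builder $y$, with distribution function $G_y$ and closed support $T_y$. Put
\[
G=\prod_yG_y,\qquad G_{-y}=\prod_{y'\ne y}G_{y'},\qquad\lb=\inf\{t:G(t)>0\}.
\]
Thus $G$ is the distribution function of the winning bid.

Call $(v,b)$ a \emph{played pair} of $y$ if $b$ is a best response for $y$ at value $v$, $b\in T_y$, and $G_y(b)>0$. Almost surely $(v_y,b_y)$ is a played pair. In particular, the bids of played pairs are dense in $T_y$.

\begin{lemma}[Ties and Atoms]\label{l:basic}\leavevmode
\begin{itemize}
\item[(a)] A played pair with $b>\lb$ has $v>\lb$. A played pair of $y$ with $v>\lb$ has $G(b)>0$, $\lb\le b<v$, and
\begin{equation}\label{eq:br}
(v-b)\,G_{-y}(b)\ge(v-b')\,G_{-y}(b')\qquad\text{for all }b'\ge0.
\end{equation}
\item[(b)] For each $t$, at most one builder has $\Pr[b_y=t,\ v_y>\lb]>0$.
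\item[(c)] If $t>\lb$ and $t\in T_y$, then $t$ also lies in the support of another builder. Moreover, there is $z_y\ge0$, depending on $t$, such that
\begin{equation}\label{eq:tangent}
G_{-y}(t)\ge\big(1-z_y(b'-t)\big)\,G_{-y}(b')\qquad\text{for all }b'\ge0.
\end{equation}
\item[(d)] The restriction of every $G_y$ to $[\lb,\infty)$ is continuous.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A bid $b>\lb$ wins with positive probability, and bidding zero never loses money. So if such a bid is a best response, then $v\ge b>\lb$.

If $v>\lb$, then a bid in $(\lb,v)$ has positive utility. Hence $b<v$ and $G_{-y}(b)>0$, which gives $G(b)>0$ and $b\ge\lb$. The bid $b$ wins with probability at most $G_{-y}(b)$, while any bid above $b'$ wins with probability at least $G_{-y}(b')$. Letting that bid decrease to $b'$ proves~\eqref{eq:br} for $b'<v$, and the case $b'\ge v$ is trivial. Taking $b'=b$ in this argument shows that $b$ wins with probability exactly $G_{-y}(b)$. That is, $y$ almost surely wins ties at $b$.

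(b) If two builders had this property, then $G(t)>0$, so they would tie for the highest bid at $t$ with positive probability. They cannot both win that tie almost surely.

(c) If $t$ lies in no other support, then $G_{-y}$ is a positive constant near $t$. A played pair with $b$ near $t$ then violates~\eqref{eq:br} for $b'$ slightly below $b$.

Next, take played pairs $(v_j,b_j)$ of $y$ with $\lb<b_j\to t$, and let $\zeta_j=1/(v_j-b_j)$. Inequality~\eqref{eq:br} reads
\begin{equation}\label{eq:seq}
G_{-y}(b_j)\ge\big(1-\zeta_j(b'-b_j)\big)\,G_{-y}(b').
\end{equation}
Fixing one $b'\in(\lb,t)$ shows that the $\zeta_j$ are bounded. Let $z_y$ be a limit point. Since $\limsup_jG_{-y}(b_j)\le G_{-y}(t)$, we obtain~\eqref{eq:tangent}.

(d) Suppose that a builder $y'$ has an atom at $t>\lb$. By~(a) and~(b), no other builder does. By~\eqref{eq:br}, $G_{-y'}(b')<G_{-y'}(t)$ for all $b'<t$. Hence some $y\ne y'$ has played pairs with $b_j<t$ and $b_j\to t$. Taking $b'=t$ in~\eqref{eq:seq} shows that $G_{-y}$ is left-continuous at $t$. This is impossible, because $G_{-y}(t)>0$ and its factor $G_{y'}$ jumps at $t$.
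\end{proof}

\subsection{Bounding the Growth of the Winning Bid Distribution}

For a number $w$, let $\Phi_w(b)=(w-b)G(b)$. This is the utility that an outsider with value $w$ would obtain by bidding $b>\lb$. The next lemma lets us handle gaps in the supports $T_y$.

\begin{lemma}[No Local Minima]\label{l:dip}
The function $\Phi_w$ has no local minimum in $(\lb,w)$.
\end{lemma}

\begin{proof}
Suppose that $t$ is one, and let $\zeta=1/(w-t)$. For all small $h$ of either sign,
\begin{equation}\label{eq:min}
G(t)/G(t+h)\le1-\zeta h.
\end{equation}
In particular $G(t+h)>G(t)$ for small $h>0$, so every interval $(t,t+h)$ meets some support. By Lemma~\ref{l:basic}(c), it meets at least two. This has two consequences. First, the set $Y_t=\{y:t\in T_y\}$ has size $d\ge2$. Second, $G_{-y}(t+h)>G_{-y}(t)$ for every $y$ and every $h>0$, so the numbers $z_y$ in~\eqref{eq:tangent} are positive for $y\in Y_t$.

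For $y\in Y_t$ and small $h<0$, \eqref{eq:tangent} and~\eqref{eq:min} give
\[
1-z_yh\le\frac{G_{-y}(t)}{G_{-y}(t+h)}\le\frac{G(t)}{G(t+h)}\le1-\zeta h.
\]
Thus $0<z_y\le\zeta$.

For $y\notin Y_t$, the function $G_y$ is constant near $t$. So for small $h$ of either sign,
\[
\prod_{y\in Y_t}(1-z_yh)\le\prod_{y\in Y_t}\frac{G_{-y}(t)}{G_{-y}(t+h)}=\Big(\frac{G(t)}{G(t+h)}\Big)^{d-1}\le(1-\zeta h)^{d-1}.
\]
Take logarithms of the two outer expressions and expand at $h=0$. The linear terms give $\sum z_y=(d-1)\zeta$. The quadratic terms then give $\sum z_y^2\ge(d-1)\zeta^2$. Hence $\sum z_y(\zeta-z_y)\le0$, which forces $z_y=\zeta$ for every $y\in Y_t$. But then $d\zeta=(d-1)\zeta$, a contradiction.
\end{proof}

Write $\dini g(t)=\limsup_{h\downarrow0}(g(t+h)-g(t))/h$ for the upper right derivative of a function $g$.

\begin{lemma}[Growth Lemma]\label{l:growth}
Let $\lb<t<w$. Suppose that each of $m\ge2$ builders has a played pair with $v\ge w$ and $b\le t$. Then
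\[
\dini\ln G(t)\le\frac m{m-1}\cdot\frac1{w-t}.
\]
\end{lemma}

\begin{proof}
Let $y$ be one of these builders, with played pair $(v_0,b_0)$. Put $s_y=\max(T_y\cap[0,t])$, so that $\lb\le b_0\le s_y$. We first show that
\begin{equation}\label{eq:up}
(w-b')\,G_{-y}(b')\le(w-s_y)\,G_{-y}(s_y)\qquad\text{for all }b'>s_y.
\end{equation}
For any played pair $(v,b)$ of $y$ with $v\ge w$, inequality~\eqref{eq:br} and the monotonicity of $G_{-y}$ give
\begin{equation}\label{eq:up2}
(w-b')\,G_{-y}(b')\le(w-b)\,G_{-y}(b)\qquad\text{for all }b'\ge b.
\end{equation}
This proves~\eqref{eq:up} if $s_y=b_0$. Otherwise, take played pairs $(v_j,b_j)$ with $b_0<b_j\to s_y$. By~\eqref{eq:br} for $(v_j,b_j)$, we have $G_{-y}(b_j)>G_{-y}(b_0)$. Adding the inequalities~\eqref{eq:br} for the two pairs gives
\[
(v_j-v_0)\big(G_{-y}(b_j)-G_{-y}(b_0)\big)\ge0,
\]
so $v_j\ge v_0\ge w$. Now~\eqref{eq:up} follows from~\eqref{eq:up2} for $(v_j,b_j)$ and continuity.

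\emph{Case 1: $s_y=t$ for all $m$ builders.} For $b'\in(t,w)$, multiply their inequalities~\eqref{eq:up}. Every bid distribution function occurs in at least $m-1$ of the $m$ products $G_{-y}$, so
\[
\Big(\frac{G(b')}{G(t)}\Big)^{m-1}\le\Big(\frac{w-t}{w-b'}\Big)^m.
\]
Taking logarithms and letting $b'\downarrow t$ proves the claim.

\emph{Case 2: $s_y<t$ for one of them.} Then $G_y$ is constant on $[s_y,t+\epsilon]$ for some $\epsilon\in(0,w-t)$. By~\eqref{eq:up}, $\Phi_w\le\Phi_w(s_y)$ on this interval. Suppose that $\Phi_w(b')>\Phi_w(t)$ for some $b'\in(t,t+\epsilon]$. Then the continuous function $\Phi_w$ is larger at both ends of $[s_y,b']$ than at $t$. It has an interior minimum there, contrary to Lemma~\ref{l:dip}. Hence $G(b')/G(t)\le(w-t)/(w-b')$ for all such $b'$, and $\dini\ln G(t)\le1/(w-t)$.
\end{proof}

\subsection{Comparison with the Symmetric Auction}

Let $p=\lceil\sqrt{k-1}\rceil$ and $\ell=k-1+p$. At least $\ell+p$ builders dominate $D$. We have $\ell\ge k$, and the inequality $p^2\ge k-1$ gives
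\begin{equation}\label{eq:param}
\frac{k-1}\ell\cdot\frac{p+1}p\le1.
\end{equation}
Let $\omega(s)=F^{-1}(s^{1/(k-1)})$, the quantile function of the highest of $k-1$ draws from $D$. It is continuous, increasing, and integrable on $(0,1)$. In the symmetric auction, a bidder at quantile $u$ bids
\[
\beta(u)=\frac1{u^{k-1}}\int_0^{u^{k-1}}\omega(s)\,ds.
\]
For $t\ge\lb$, define
\[
x(t)=G(t)^{(k-1)/\ell}\qquad\text{and}\qquad\Delta(t)=\int_0^{x(t)}(\omega(s)-t)\,ds.
\]
Both are continuous by Lemma~\ref{l:basic}(d). We will show that $\Delta\le0$.

\paragraph{Finding builders with high values and low bids.}
Let $t\ge\lb$ and $0<s<x(t)$, and put $w=\omega(s)$. Then $F(w)^\ell<G(t)$, so fewer than $\ell$ builders have $G_y(t)\le F(w)$. At least $p+1$ of the builders that dominate $D$ therefore have $G_y(t)>F(w)$. Each of them also has $\Pr[v_y\ge w]\ge1-F(w)$. Thus
\begin{equation}\label{eq:count}
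\Pr[v_y\ge\omega(s),\ b_y\le t]>0\qquad\text{for at least $p+1$ builders }y.
\end{equation}

\paragraph{The lowest winning bid.}
Suppose that $\Delta(\lb)>0$. Then $\omega(s)>\lb$ for some $s\in(0,x(\lb))$. By~\eqref{eq:count}, two builders each have positive probability of holding a value above $\lb$ and bidding at most $\lb$. By Lemma~\ref{l:basic}(a) those bids equal $\lb$, which contradicts Lemma~\ref{l:basic}(b). Hence $\Delta(\lb)\le0$.

\paragraph{Higher bids.}
Let $t>\lb$ satisfy $\Delta(t)>0$. We claim that $\dini\Delta(t)\le0$. If $x(t)=1$, then $x$ is constant to the right of $t$ and the claim is clear. Otherwise $\omega(x(t))$ is finite and exceeds $t$. By~\eqref{eq:count}, Lemma~\ref{l:growth} applies with $m=p+1$ and $w=\omega(s)$ for every $s$ slightly below $x(t)$. Letting $s\uparrow x(t)$ and using~\eqref{eq:param},
\[
\dini x(t)=\frac{k-1}\ell\,x(t)\,\dini\ln G(t)\le\frac{x(t)}{\omega(x(t))-t}.
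\]
For small $h>0$,
\[
\Delta(t+h)-\Delta(t)\le\big(\omega(x(t+h))-t\big)\big(x(t+h)-x(t)\big)-h\,x(t).
\]
Dividing by $h$ and letting $h\downarrow0$ proves the claim.

A continuous function whose upper right derivative is nonpositive throughout an interval is nonincreasing there. So $\Delta$ is nonincreasing on every interval on which it is positive. Together with $\Delta(\lb)\le0$, this gives $\Delta\le0$ on $[\lb,\infty)$.

\paragraph{Conclusion.}
Take any $t$ with $G(t)>0$, and let $u=G(t)^{1/\ell}$. The inequality $\Delta(t)\le0$ says that $\beta(u)\le t$. Since $\beta$ is increasing, the symmetric winning bid $\hat b$ is at most $t$ whenever all $k$ bidders have quantiles below $u$. Therefore
\[
\Pr[\hat b\le t]\ge u^k\ge u^\ell=G(t)=\Pr[b^*\le t].
\]
The inequality $\Pr[\hat b\le t]\ge G(t)$ is trivial when $G(t)=0$, so $b^*$ dominates $\hat b$. \qed

\end{document}
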